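\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rev}{\mathrm{rev}}

\title{Truthful Gains over Proportional Allocation without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution of items must be divided, without money or disposal, among $n$ recipients with fixed shares $p_1\ge\dots\ge p_n$ and private additive valuations. We ask what fraction of the \emph{gains} over the proportional split a truthful mechanism can guarantee, in the Pareto sense, if it never leaves a recipient worse off than that split. We assume that no recipient is indifferent between all allocations. When the shares are entitlements, the answer is $\Theta(1-p_1-p_2)$, with absolute constants. For equal shares, this is zero with two recipients and a constant with three or more. When the shares are exact quotas, as in the optimal transport model of Yin and Kroer, the same answer holds up to a factor $O(\log(1/p_n))$. It holds up to a constant if the mean absolute deviation of each valuation is at least a fixed fraction of its mean. Our mechanisms are truthful in dominant strategies and use no prior. They are not claimed to be envy-free in general.
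\end{abstract}

\section{Introduction}

We study the division of a pool of items among $n$ recipients, where recipient $i$ has a claim to a share $p_i$ of the pool. Yin and Kroer \cite{YK} treat the shares as quotas and use optimal transport to maximize welfare under a budget on envy. Their planner knows the valuations. They close by asking what happens when the recipients report the valuations themselves. We determine how much efficiency survives.

Their motivating application shows how efficiency should be measured. A platform directs blood donors to blood banks. It can always ignore the reports and send each donor to bank $i$ with probability $p_i$. This \emph{proportional split} is truthful, has no envy and meets every quota. If all values lie within a factor of two, it also achieves half of the optimal welfare. A constant-factor guarantee on total utility may therefore promise nothing beyond ignoring the reports. The purpose of asking for valuations is the \emph{gain} over the proportional split, and this is the quantity we approximate.

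The usual tool for truthfulness without money, withholding part of a recipient's allocation, can destroy far more value than the whole available gain. Every loss must instead be bounded in terms of the gain, however small that is. We achieve this both when the shares are quotas and when they are only entitlements, as in cake cutting. Call a mechanism \emph{proportional} if no gain is ever negative, and \emph{$\rho$-efficient} if the gains cannot all be multiplied by $1/\rho$ with room to spare. Let $p_1$ and $p_2$ be the largest shares, and put
\[
r=1-p_1-p_2 .
\]
Excluding completely indifferent recipients, we prove the following.
\begin{enumerate}
\item In either model, a truthful and proportional mechanism cannot guarantee more than $2r$-efficiency (Theorem~\ref{thm:limit}).
\item For $n\ge3$ with entitlements, there is a truthful, proportional and $\Omega(r)$-efficient mechanism. The same holds with quotas under a lower bound on the dispersion of each valuation. If the three largest shares leave a constant fraction to the others, a variant gives \emph{each} recipient a constant fraction of the best gain she can afford at a common price (Theorem~\ref{thm:main}).
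\item For $n\ge3$ with quotas and no dispersion assumption, there is a truthful, proportional and $\Omega(r/\log(1/p_n))$-efficient mechanism (Theorem~\ref{thm:general}).
\end{enumerate}

Section~\ref{sec:model} gives the model and the impossibility result. Section~\ref{sec:trade} shows how to trade without money in groups of three. Sections~\ref{sec:market} and~\ref{sec:general} build the two main mechanisms. The proofs are in the appendix.

\section{Literature Review}

\paragraph{Strategy-proof exchange.}
Hurwicz \cite{Hur} showed that truthfulness, individual rationality and Pareto efficiency conflict in exchange economies. Related impossibilities hold for two agents with linear utilities \cite{Sch} and for one-sided matching \cite{Zhou}. Barber\`a and Jackson \cite{BJ} characterize truthful exchange under additional axioms. Our results quantify the conflict for linear utilities and proportional endowments. We apply the notion of approximate Pareto efficiency used in \cite{ILWM,GTV} to gains.

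\paragraph{Truthful fair division.}
Mossel and Tamuz \cite{MT} give every agent a strictly positive expected gain whenever the valuations differ, but do not bound its size. The partial allocation mechanism of Cole, Gkatzelis and Goel \cite{CGG} gives each agent $1/e$ of her utility at the Nash welfare optimum. It discards items and is not proportional. Abebe, Cole, Gkatzelis and Hartline \cite{ACGH} avoid disposal in matching markets by padding bundles with the uniform lottery and passing leftovers to other agents. They approximate Nash bargaining within $2^{O(\sqrt{\log n})}$, in total utility. We use ideas from both papers. Differences of choices from a common menu give truthful and envy-free rules \cite{FWVP,SP}, and our three-party trade has this form. We know of no earlier truthful mechanism in either of our models that guarantees a fixed positive fraction of the gains.

\paragraph{Trade with money.}
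Cramton, Gibbons and Klemperer \cite{CGK} show that a partnership can be dissolved efficiently, with Bayesian incentives, when no share is too large. Blumrosen and Dobzinski \cite{BD} give a prior-free constant approximation to total welfare for one divisible good when no share exceeds $1/3$. Both results use money. Letting an excluded agent absorb the imbalance goes back to Green and Laffont \cite{GL}, and letting excluded traders set the price appears in McAfee \cite{McA}. Section~\ref{sec:general} uses multiplicative price updates as in \cite{BGN,KV}.

\paragraph{Convex programs for markets.}
Section~\ref{sec:market} uses a quasi-linear Eisenberg--Gale program \cite{CDG}, with reserve prices and purchase limits added. Its dual variables are the pacing multipliers of \cite{CKP}. See \cite{GK} for markets with a continuum of items. Our comparison of markets follows the lattice argument of Topkis \cite{Top}. We prove all the properties that we need.

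\section{Problem Formulation}
\label{sec:model}

The items form a probability space $(\mathcal X,\mu)$. We write $\ip fg=\int fg\,d\mu$, and $\|f\|$ for the $L^1$ norm. Pointwise statements hold almost everywhere. The recipients are $N=[n]$, with shares $p_1\ge\dots\ge p_n>0$ summing to one. For sets we abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. All asymptotic notation hides absolute constants only.

Recipient $i$ has an integrable valuation $v_i\ge0$. The joint law of $(v_1,\dots,v_n)$ is the distribution $\alpha$ of \cite{YK}. A \emph{bundle} is a measurable $y:\mathcal X\to[0,1]$. We consider two models.
\begin{itemize}
\item In the \emph{quota model}, $y$ is admissible for $i$ if $\int y=p_i$. Valuations are nonconstant, and the scale of $v_i$ is its mean absolute deviation $\sigma_i=\|v_i-\int v_i\|$.
\item In the \emph{entitlement model}, every bundle is admissible. Valuations are nonzero, and the scale is $\sigma_i=\int v_i$.
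\end{itemize}
A \emph{policy} $\pi$ consists of admissible bundles with $\sum_i\pi_i=1$. Define the gain and the normalized valuation by
\[
G_i(y)=\frac{\ip{v_i}{y-p_i}}{\sigma_i},\qquad w_i=\frac{v_i-\int v_i}{\sigma_i}.
\]
Then $\int w_i=0$ and $\|w_i\|\le2$. In the quota model, $\|w_i\|=1$.

A \emph{mechanism} maps reported valuations to a policy. It is \emph{truthful} if a true report maximizes a recipient's gain whatever the others report. Randomized mechanisms are covered by taking the expected policy. A policy is \emph{proportional} if $G_i(\pi_i)\ge0$ for all $i$. Equivalently, the envy $\ip{v_i}{\pi_kp_i/p_k-\pi_i}$ of \cite{YK}, averaged over $k$ with weights $p_k$, is at most zero.

\begin{definition}
\label{def:eff}
Let $\rho>0$ and let $\pi$ be a proportional policy.
\begin{enumerate}
\item $\pi$ is \emph{$\rho$-efficient} if no policy $\pi'$ has $\rho G_i(\pi'_i)\ge G_i(\pi_i)$ for all $i$, strictly for some $i$.
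\item $\pi$ is \emph{$\rho$-supported} by an integrable price $P$ and budgets $I_i$ with $\sum_iI_i\ge\int P$ if the following holds for all $i$. Every admissible $y$ with $\ip Py\le I_i$ has $\rho G_i(y)\le G_i(\pi_i)$, strictly if $\ip Py<I_i$.
\item $\pi$ is \emph{$\rho$-competitive} if it is $\rho$-supported with $I_i=p_i\int P$.
\end{enumerate}
A mechanism has one of these properties if its output does at every profile.
\end{definition}

These notions do not depend on the scales $\sigma_i$. A $\rho$-supported policy is $\rho$-efficient, because in any policy either some bundle costs strictly less than its budget or all bundles cost exactly their budgets. A $\rho$-competitive policy also lies in an approximate core. If a coalition redistributes its own shares, some member receives an affordable bundle, and her gain is at most $G_i(\pi_i)/\rho$.

Some results for quotas use the following condition.

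\begin{assumption}
\label{as:disp}
For a known $\beta\ge1$, every recipient has $w_i\ge-\beta$.
\end{assumption}

In the entitlement model this is automatic, and we always take $\beta=1$ there. In the quota model it holds if $\sigma_i\ge\frac1\beta\int v_i$. For example, $\beta=2$ suffices if each recipient finds a quarter of the items worthless. The assumption places no restriction on correlations between recipients.

\begin{theorem}
\label{thm:limit}
For every $n\ge2$ and every share vector there is a space with three item types on which, in either model, every truthful, proportional and $\rho$-efficient mechanism has
\[
\rho\le\frac{1-p_1-p_2}{1-p_2}\le2r .
\]
In the quota model this holds even if valuations are restricted to satisfy $|w_i|\le2$.
\end{theorem}

The idea is that a larger $\rho$ forces recipient~1 to sell to recipient~2. Truthfulness then forces recipient~2 to pay a fixed fraction of her value at every scale, even when nobody competes with her. No truthful mechanism can collect such payments.

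\section{Trading without Money}
\label{sec:trade}

Each recipient has a \emph{numeraire}: a trade $z_i$ that is worth one unit to her and at most one unit to anyone else. In the entitlement model, $z_i=1$. In the quota model, $z_i=\sgn w_i-\int\sgn w_i$. For a bounded function $y$ and a number $m\ge0$, define the \emph{package}
\[
[y,m]_i=y-\textstyle\int y+mz_i .
\]
The \emph{value} of a function $d$ to recipient $k$ is $\ip{v_k}{d}/\sigma_k$. Directly from the definitions,
\begin{equation}
\label{eq:package}
\text{the value of $[y,m]_i$ to $k$ is at most }\ip{w_k}{y}+m .
\end{equation}
Equality holds if $z_i$ is computed from $v_k$, and it always holds in the entitlement model. In the quota model, packages have integral zero.

Our mechanisms start from the proportional split and add transfers of packages, with nonnegative weights that do not depend on the reports. Every transfer has two properties:
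\begin{itemize}
\item the package, including any tie-breaking, does not depend on its supplier's report;
\item a true report maximizes its value to its receiver.
\end{itemize}
Such a mechanism is truthful, allocates all items and preserves quotas. Only nonnegativity of the allocation remains to be checked for feasibility.

\paragraph{Three-party trades.}
Let $K$ be a set of three recipients. For each ordering $(i,l,k)$ of $K$, recipient $l$ gives recipient $i$ the package
\[
x_{ik}=[\,y_{ik},\,2-\ip{w_k}{y_{ik}}\,]_i,\qquad y_{ik}=\sgn(w_i-w_k).
\]
Thus $i$ trades at the prices $w_k$. By \eqref{eq:package}, any report gives her value at most $2+\|w_i-w_k\|$, and the true report attains this bound. Let $T_i^K$ be the sum of the two packages she receives minus the two she supplies.

For a set $J$ of two or three recipients, let $c_J$ be the pointwise second smallest of $(w_k)_{k\in J}$. This is the maximum for a pair and the median for a triple. Given weights $q_i\in(0,1]$ with $\sum_iq_i\le4$, write $q_J=\prod_{k\in J}q_k$ and
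\[
\Gamma_i=\sum_{K\ni i}q_K\|w_i-c_K\| .
\]
Throughout, $K$ ranges over triples.

\begin{lemma}
\label{lem:triple}
We have $|T_i^K|\le40$, and the value of $T_i^K$ to $i$ is at least $\|w_i-c_K\|$. Moreover,
\begin{equation}
\label{eq:median}
q_i\sum_Kq_K\|w_i-c_K\|\le5\Gamma_i ,
\end{equation}
where the sum includes the triples that do not contain $i$.
\end{lemma}

These trades already separate three recipients from two.

\begin{proposition}
\label{prop:triples}
For $n\ge3$, in either model, the mechanism
\[
\pi_i=p_i+\frac1{40(1-p_1)}\sum_{K\ni i}p_KT_i^K,\qquad p_K=\prod_{k\in K}p_k,
\]
is truthful, proportional and $(rp_n/1200)$-competitive. In the entitlement model it is also envy-free: $\ip{v_i}{\pi_i}/p_i\ge\ip{v_i}{\pi_j}/p_j$ for all $i,j$.
\end{proposition}

The factor $p_n$ appears because these trades give a recipient only about her own share of any item. An efficient policy may have to give her all of it.

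\section{Markets with Reserve Prices}
\label{sec:market}

To allow concentrated purchases, a small panel of recipients sets a reserve price, another recipient supplies the items, and everyone else buys. The supplier may lose when she values an item above its reserve price. Lemma~\ref{lem:triple} lets the three-party trades cover this loss.

Fix the panel size $h\in\{2,3\}$, with $n>h$. Put $r_h=\sum_{i>h}p_i$, so that $r_2=r$, and let $q_i=\min\{1,p_i/r_h\}$. Since $\sum_{i>h}q_i=1$,
\begin{equation}
\label{eq:weights}
p_i\le q_i\le \frac{p_i}{r_h},\qquad \sum_iq_i\le h+1,\qquad \sum_{i\notin J}q_i\ge1\quad\text{whenever }|J|\le h .
\end{equation}
Set $B=1$ in the entitlement model and $B=2\beta$ in the quota model, and let $u_i=w_i+B$. In both models, $G_i(y)=\ip{u_i}{y}-Bp_i$ for admissible $y$.

\paragraph{One market.}
A market has a set $S$ of buyers, an integer supply $t\ge1$ and an integrable reserve $c\ge-\beta$. Put $\tilde c=c+B\ge0$ and
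\[
\phi_l(y,m)=q_l\log\frac{m+\ip{u_l}{y}}{q_l}+q_l-m-\ip{\tilde c}{y},
\]
with value $-\infty$ if the argument of the logarithm is not positive. The market solves
\begin{equation}
\label{eq:primal}
\Psi(S,t)=\max\Big\{\sum_{l\in S}\phi_l(y_l,m_l):\ m_l\ge0,\ 0\le y_l\le1,\ \sum_{l\in S}y_l\le t\Big\}.
\end{equation}
At an optimal solution, define the expenditure, externality and scaling factor of buyer $l$ by
\[
\tau_l=m_l+\ip{\tilde c}{y_l},\qquad E_l=\Psi(S-l,t)-\sum_{k\ne l}\phi_k(y_k,m_k),\qquad f_l=\exp\Big(1-\frac{\tau_l+E_l}{q_l}\Big).
\]
She receives the package $[f_ly_l,\ f_l(m_l+B\int y_l)]_l$. The scaling is the device of \cite{CGG}. Here it is calibrated so that she always obtains value at least $q_l$.

\paragraph{The mechanism $M_h$.}
\begin{enumerate}
\item For every triple $K$, carry out the three-party trade with weight $121q_K$.
\item For every panel $J$ of size $h$ and every supplier $s\notin J$, run two markets, with supplies $t=1$ and $t=7$. Both have buyers $N\setminus(J+s)$ and reserve $\max\{c_J,-\beta\}$. Recipient $s$ supplies all their packages, with weight $q_Jq_s$.
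\item Let $d_i$ be the weighted sum of the packages that $i$ receives minus those she supplies. Output $\pi_i=p_i+r_hd_i/40000$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Let $h\in\{2,3\}$ and $n>h$. In either model, $M_h$ outputs a proportional policy at every profile and is truthful. At every profile satisfying Assumption~\ref{as:disp}, which in the entitlement model means every profile with $\beta=1$, the following hold.
\begin{enumerate}
\item[(a)] $M_2$ is $\Omega((1-p_1-p_2)/\beta)$-efficient.
\item[(b)] $M_3$ is $\Omega((1-p_1-p_2-p_3)/\beta)$-competitive.
\item[(c)] In the quota model, if also $w_i\le\beta$ for all $i$, the output $\pi$ of $M_2$ satisfies
\[
\sum_iG_i(\pi_i)\ge\Omega(r/\beta)\,\max_{\pi'}\sum_iG_i(\pi_i').
\]
\end{enumerate}
\end{theorem}

For fixed $\beta$, part (a) matches Theorem~\ref{thm:limit} up to a constant for every share vector. With equal shares, part (b) and Proposition~\ref{prop:triples} give an $\Omega(1/\beta)$-competitive mechanism for every $n\ge3$. The maximum in (c) is a semi-discrete optimal transport problem. When the scales $\sigma_i$ are equal, it is the welfare problem of \cite{YK} without envy constraints, with the welfare of the proportional split subtracted.

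The two supplies have different jobs. The market with large supply has low prices and gives the buyers their surplus. The market with small supply raises enough revenue to pay for the endowments at those low prices. Each buyer takes at most one unit of an item, so one extra unit of supply lowers prices at least as much as removing a buyer does. This lets us compare markets with different participants.

\section{Quotas with Arbitrary Valuations}
\label{sec:general}

Without Assumption~\ref{as:disp}, a few items can be far worse than the rest. A recipient can then finance large purchases by accepting them, which the preceding markets do not allow. We replace those markets by sequential sales.

Work in the quota model with $h=2$. Put
\[
\eta=p_n,\qquad L=\log_2(1/\eta)>1,\qquad \chi(x)=\max\{x,\eta(x-1)\}.
\]
The function $\chi$ is convex and strictly increasing, and $\chi(x)=x$ for $x\ge-\eta$. It is the charge for a bundle of cost $x$, and it limits the amount of numeraire a buyer can earn.

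\paragraph{One sale.}
A sale has buyers $S$, a reserve $c$, and a markup $Q$ that starts at zero. The buyers arrive at independent uniform times in $[0,1]$. A buyer $l$ who arrives before time $1/2$ gets $y_l=0$. A later buyer gets a bundle $y_l$ solving
\begin{equation}
\label{eq:demand}
\max\big\{\ip{w_l}{y}-\chi(\ip{c+Q}{y}):\ 0\le y\le1,\ \textstyle\int y\le q_l,\ \ip{c+Q}{y}\le Lq_l\big\},
\end{equation}
with least $\int y$ among the maximizers. In both cases she receives $[y_l,\ Lq_l-\chi(\ip{c+Q}{y_l})]_l$. The markup is then updated:
\[
Q\leftarrow(1+y_l)Q+\psi_l,\qquad \psi_l=\eta\big(|w_l-c|+\|w_l-c\|\,|c|\big).
\]

\paragraph{The mechanism $M^*$.}
Carry out each three-party trade with weight $9Lq_K$. For every pair $J$ and supplier $s\notin J$, run a sale with buyers $N\setminus(J+s)$, reserve $c_J$ and weight $q_Jq_s$. Let $d_i$ be the expected net transfer to $i$. Output $\pi_i=p_i+rd_i/(C_0L)$, where $C_0$ is a sufficiently large absolute constant.

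\begin{theorem}
\label{thm:general}
In the quota model with $n\ge3$ and arbitrary nonconstant integrable valuations $v_i\ge0$, the mechanism $M^*$ is truthful, proportional and $\Omega\big((1-p_1-p_2)/\log(1/p_n)\big)$-efficient.
\end{theorem}

The term $\psi_l$ teaches the mechanism the scale of each item's price. Once that scale is known, $O(L)$ units of sales raise the markup beyond what any buyer of that scale will pay.

\section{Limitations and Future Directions}

The guaranteed fractions are small, and we have neither optimized the constants nor run experiments. Three questions remain open. First, with quotas and arbitrary valuations, a factor $\log(1/p_n)$ separates Theorems~\ref{thm:limit} and~\ref{thm:general}. Second, we do not know whether the dependence on $p_3$ in Theorem~\ref{thm:main}(b) is necessary. Third, the main mechanisms control average envy but not envy between each pair. We obtain envy-freeness only for entitlements, with the weaker guarantee of Proposition~\ref{prop:triples}. It would be interesting to combine it with a fraction of the gains that does not decrease with $n$.

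\appendix
\section{Auxiliary Proofs}

\subsection{Proof of Theorem~\ref{thm:limit}}

Let $\delta=p_n/8$. Take item types $\omega_0,\omega_1,\omega_2$ with masses $\delta,\frac{1-\delta}2,\frac{1-\delta}2$. Recipient $i$ has values $(\theta_i,1,0)$, where $\theta_i\in[0,1]$, and $\theta_i=0$ for $i\ge3$. The mean absolute deviation is at least $\frac{1-\delta}2$, and each value is within $\frac{1+\delta}2$ of the mean. So $|w_i|\le2$ in the quota model.

Put $a_i=\pi_i(\omega_0)-p_i$ and $m_i=\frac{1-\delta}{2\delta}(\pi_i(\omega_1)-p_i)$. We measure gains in this proof as $\sigma_iG_i/\delta=\theta_ia_i+m_i$. Every policy has
\[
\textstyle\sum_ia_i=\sum_im_i=0,\qquad |a_i|\le1,\qquad a_1+a_2\le r .
\]
Suppose that $\rho(1-p_2)>r$. Choose $\gamma\in(0,1)$ such that $\kappa=\rho(1-p_2-\gamma p_1)-r>0$.

Consider $(\theta_1,\theta_2)=(\gamma\theta,\theta)$ with $\theta\in(0,1]$. Giving all of $\omega_0$ to recipient~2 yields total gain $W=\theta(1-p_2-\gamma p_1)$. Every division of $W$ into nonnegative gains is achieved by some policy. Indeed, it needs $|m_i|\le2$, and the quotas can then be restored using $\omega_2$. Each recipient's holdings of $\omega_1$ and $\omega_2$ change by mass at most $3\delta\le p_n\frac{1-\delta}2$, so this is feasible.

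By $\rho$-efficiency, the mechanism's total gain $\theta(\gamma a_1+a_2)$ is therefore at least $\rho W$. With $a_1+a_2\le r$, this gives $a_1\le-\kappa$. Proportionality gives $m_1\ge\zeta\theta$, where $\zeta=\gamma\kappa\in(0,1)$.

Now consider $(\theta_1,\theta_2)=(0,\theta)$, and write $a_2(\theta),m_2(\theta)$ for the outcome. Recipient~1 could report $\gamma\theta$, so $m_1\ge\zeta\theta$ here too. Proportionality gives $m_i\ge0$ for $i\ge3$. Hence $m_2(\theta)\le-\zeta\theta$. For $\theta'=\zeta\theta/2$, proportionality gives $m_2(\theta')\ge-\theta'$. Truthfulness for recipient~2 now yields
\[
\theta\big(a_2(\theta)-a_2(\theta')\big)\ge m_2(\theta')-m_2(\theta)\ge\zeta\theta/2 .
\]
Thus $a_2$ drops by at least $\zeta/2$ each time $\theta$ is multiplied by $\zeta/2$. This contradicts $|a_2|\le1$. Finally, $p_2\le1/2$ gives the bound $2r$. \qed

\subsection{Proofs of Lemma~\ref{lem:triple} and Proposition~\ref{prop:triples}}

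\begin{proof}[Proof of Lemma~\ref{lem:triple}]
The amount of numeraire in $x_{ik}$ lies in $[0,4]$ and $|z_i|\le2$. So $|x_{ik}|\le10$ and $|T_i^K|\le40$. By \eqref{eq:package}, the value of $x_{ik}-x_{lk}$ to $i$ is at least
\[
\int(w_i-w_k)(y_{ik}-y_{lk}).
\]
The integrand is nonnegative. It is at least $|w_i-w_k|$ wherever $w_k$ lies weakly between $w_i$ and $w_l$. Summing over the two choices of $k$ gives at least $\|w_i-c_K\|$.

For $i\notin K$ we have the pointwise bound
\[
|w_i-c_K|\le\sum_{k\in K}|w_i-c_{K-k+i}|.
\]
Indeed, if $w_i\ge c_K$, replacing a highest member of $K$ by $i$ preserves the median. Otherwise, replace a lowest member. Since $q_iq_K=q_kq_{K-k+i}$, these triples contribute at most $4\Gamma_i$ to \eqref{eq:median}. The triples containing $i$ contribute $q_i\Gamma_i\le\Gamma_i$.
\end{proof}

We record two facts for later use. First, put $\Delta_K=\int(\max_{k\in K}w_k-\min_{k\in K}w_k)$. Then $\Delta_K=\sum_{k\in K}\|w_k-c_K\|$, so
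\begin{equation}
\label{eq:range}
\sum_Kq_K\Delta_K=\sum_i\Gamma_i .
\end{equation}
Second, summing over panels of size $h$,
\begin{equation}
\label{eq:loss}
q_i\sum_{J\not\ni i}q_J\|(w_i-c_J)_+\|\le
\begin{cases}\Gamma_i,&h=2,\\ 5\Gamma_i,&h=3.\end{cases}
\end{equation}
For $h=2$, this holds because $c_{J+i}=c_J$ wherever $w_i>c_J$. For $h=3$, it follows from \eqref{eq:median}.

\begin{proof}[Proof of Proposition~\ref{prop:triples}]
Take $q=p$ and $\epsilon=1/(40(1-p_1))$. We have $\sum_{K\ni i}p_K\le p_i(1-p_1^2)/2\le p_i(1-p_1)$, so $\pi_i\ge0$. The mechanism is truthful by Section~\ref{sec:trade}, and $G_i(\pi_i)\ge\epsilon\Gamma_i\ge0$.

Choosing three distinct recipients in turn shows that $Z=\sum_Kp_K\ge(1-p_1)r/6$. Let $\bar c=\sum_Kp_Kc_K/Z$ and $P=\bar c+1$. For admissible $y$, \eqref{eq:median} gives
\[
G_i(y)=\ip{w_i+1}{y-p_i}\le\ip{P}{y-p_i}+\|w_i-\bar c\|\le\ip{P}{y-p_i}+\frac{1200}{rp_n}G_i(\pi_i).
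\]
This proves the competitive guarantee.

For envy, write $\pi_i/p_i=1+\epsilon\sum p_kp_l(x_{ik}-x_{lk})$, summed over ordered pairs of distinct $k,l\ne i$. Compare this with the sum for $j$, using the values of $i$. Terms with $k,l\notin\{i,j\}$ differ by $x_{ik}-x_{jk}$, which has nonnegative value. The other terms of $i$ have nonnegative value. The other terms of $j$ are $x_{jk}-x_{ik}$, which has nonpositive value, and $x_{ji}-x_{li}$. In the entitlement model, both packages in the last difference are worth exactly $2$ to $i$.
\end{proof}

\subsection{Properties of one market}

For $\lambda\in(0,1]^S$, define the bids $b_l=(\lambda_lu_l-\tilde c)_+$. Since $\tilde c\ge0$, each bid is nondecreasing in $\lambda_l$. Let $b_{(j)}$ be the pointwise $j$th largest bid, or zero if $j>|S|$. The dual objective is
\[
\cE_{S,t}(\lambda)=\int\sum_{j\le t}b_{(j)}-\sum_{l\in S}q_l\log\lambda_l .
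\]
From $\log x\le x-1$, every bundle $y$ and every $m\ge0$ satisfy
\begin{equation}
\label{eq:weak}
\phi_l(y,m)\le\ip{b_l}{y}-q_l\log\lambda_l .
\end{equation}

\begin{lemma}
\label{lem:dual}
The maximum in \eqref{eq:primal} is attained and equals $\min\cE_{S,t}$. The minimizer $\lambda(S,t)$ is unique. With its bids, every optimal solution satisfies
\begin{equation}
\label{eq:slack}
\sum_lb_ly_l=\sum_{j\le t}b_{(j)},\qquad \tau_l+\ip{b_l}{y_l}=q_l .
\end{equation}
\end{lemma}

\begin{proof}
The feasible bundles form a weak-$*$ compact set. The objective is upper semicontinuous and tends to $-\infty$ as any $m_l\to\infty$, so a maximizer exists. It has finite value because $\phi_l(0,q_l)=0$.

At a maximizer put $\lambda_l=q_l/(m_l+\ip{u_l}{y_l})$. The maximizer also maximizes the linearization $\sum_l[(\lambda_l-1)m_l+\ip{\lambda_lu_l-\tilde c}{y_l}]$. Hence $\lambda_l\le1$ and $(1-\lambda_l)m_l=0$. Also $y_l=0$ where $\lambda_lu_l<\tilde c$, and the first identity in \eqref{eq:slack} holds. The second follows from the definition of $\lambda_l$. Substitution gives $\Psi(S,t)=\cE_{S,t}(\lambda)$. By \eqref{eq:weak}, this $\lambda$ minimizes $\cE_{S,t}$, which is strictly convex.
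\end{proof}

Define the \emph{markup} $Q(S,t)$ as $b_{(t)}$ at $\lambda(S,t)$. By \eqref{eq:slack}, $\int Q(S,t)\le\sum_lq_l\le4$. A subscript indicates the reserve when needed.

\begin{lemma}
\label{lem:compare}
\begin{enumerate}
\item[(a)] For $l\in S$, we have $Q(S,t+1)\le Q(S-l,t)\le Q(S,t)$.
\item[(b)] For any two reserves, $\int Q_c(S,7)\le\int Q_{c'}(S,6)+13\|c-c'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $F=\cE_{S-l,t}$ is submodular, since
\[
\sum_{j\le t}b_{(j)}=\int_0^\infty\min\{t,\#\{k:b_k>\theta\}\}\,d\theta .
\]
Let $\lambda$ be its unique minimizer, and let $\lambda'$ minimize $F+H$. If $H$ is nondecreasing, then
\[
F(\lambda\vee\lambda')-F(\lambda)\le F(\lambda')-F(\lambda\wedge\lambda')\le H(\lambda\wedge\lambda')-H(\lambda')\le0,
\]
so $\lambda'\le\lambda$. Symmetrically, $\lambda'\ge\lambda$ if $H$ is nonincreasing.

Write $b^{-}_{(j)}$ for the order statistics on $S-l$. In each of $\cE_{S,t+1}$ and $\cE_{S,t}$, fix coordinate $l$ at its optimal value. Up to constants, they become $F+H$ with, respectively,
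\[
H=\int\max\{b_l,b^-_{(t+1)}\}\qquad\text{and}\qquad H=\int(b_l-b^-_{(t)})_+ .
\]
The first is nondecreasing and the second is nonincreasing. Thus $\lambda(S,t+1)\le\lambda(S-l,t)\le\lambda(S,t)$ on $S-l$. Now use $b_{(t+1)}\le b^-_{(t)}\le b_{(t)}$.

(b) Evaluating the duals for neighboring supplies at $\lambda(S,t)$ gives, for $t\ge2$,
\[
\Psi(S,t+1)-\Psi(S,t)\le\int Q(S,t)\le\Psi(S,t)-\Psi(S,t-1).
\]
By \eqref{eq:primal}, changing the reserve changes $\Psi(S,t)$ by at most $t\|c-c'\|$. Apply these bounds to $\Psi(S,7)-\Psi(S,6)$.
\end{proof}

\begin{lemma}
\label{lem:market}
Every market has the following properties.
\begin{enumerate}
\item[(a)] A true report maximizes a buyer's value for her package. This value is $q_l+\pr_l$, with \emph{profit} $\pr_l\ge0$. For every integrable $P\ge\tilde c+Q(S,t)$ and every bundle $y$,
\[
\ip{u_l-P}{y}\le\pr_l\big(1+\ip Py/q_l\big).
\]
\item[(b)] The total value of the packages to any recipient $s$ is at most $\sum_{l\in S}q_l+3t\|(w_s-c)_+\|$. If $t=1$, this bound can be reduced by $\frac12\int Q(S,2)$.
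\item[(c)] We have $f_l\le3$, and the package of $l$ differs pointwise from $f_ly_l$ by at most $5q_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(y_k,m_k)_k$ be the solution chosen under any report of $l$, and let $u_l,\phi_l$ refer to her true valuation. By \eqref{eq:package}, her value is at most $f_l(m_l+\ip{u_l}{y_l})$. If positive, this equals
\[
q_l\exp\Big(\frac{\sum_k\phi_k(y_k,m_k)-\Psi(S-l,t)}{q_l}\Big)\le q_l\exp\Big(\frac{\Psi(S,t)-\Psi(S-l,t)}{q_l}\Big).
\]
The true report attains the right side.

Write $Q=Q(S,t)$. Evaluate $\cE_{S-l,t}$ at the restriction of $\lambda(S,t)$, and then use \eqref{eq:weak}. For every bundle $y'$ and $m'\ge0$, this gives
\[
\Psi(S,t)-\Psi(S-l,t)\ge\int(b_l-Q)_+-q_l\log\lambda_l\ge\phi_l(y',m')-\ip Q{y'} .
\]
The middle expression is nonnegative, so $\pr_l\ge0$. Suppose $\ip{u_l-P}{y}>0$. Take $y'=y/(1+\ip Py/q_l)$ and $m'=q_l-\ip P{y'}\ge0$. The last expression is then at least $q_l\log(1+\ip{u_l-P}{y'}/q_l)$. Hence $\pr_l\ge\ip{u_l-P}{y'}$, as claimed.

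(b) Since $\tau_l,E_l\ge0$ and $xe^{1-x}\le1$,
\begin{equation}
\label{eq:f}
f_l\le e,\qquad f_l\tau_l\le q_le^{-E_l/q_l}\le q_l .
\end{equation}
By \eqref{eq:package}, the package of $l$ is worth at most $f_l\tau_l+f_l\ip{w_s-c}{y_l}$ to $s$. Summing gives the first bound.

Let $t=1$. Apply \eqref{eq:weak} at $\lambda(S-l,1)$ to the other buyers, who together hold at most $1-y_l$. With Lemma~\ref{lem:compare}(a), this yields
\[
E_l\ge\ip{Q(S-l,1)}{y_l}\ge\ip{Q(S,2)}{y_l}=:\xi_l .
\]
By \eqref{eq:slack}, only highest bidders receive an item. So $\xi_l\le\ip{Q(S,1)}{y_l}=\ip{b_l}{y_l}\le q_l$. As $e^{-x}\le1-x/2$ on $[0,1]$, we get $f_l\tau_l\le q_l-\xi_l/2$. Items with a positive bid are fully allocated, so $\sum_l\xi_l=\int Q(S,2)$.

(c) In the entitlement model the package is $f_l(y_l+m_l)$, and $f_lm_l\le q_l$ by \eqref{eq:f}. In the quota model, $\tilde c\ge B/2\ge1$. So \eqref{eq:f} gives $f_l\int y_l\le q_l$ and $f_l(m_l+B\int y_l)\le2q_l$. Now use $|z_l|\le2$.
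\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Feasibility and incentives.}
By \eqref{eq:weights}, we have $\sum_{K\ni i}q_K\le8q_i$, $\sum_Jq_J\le11$ and $\sum_{J,s}q_Jq_s\le44$. Lemmas~\ref{lem:triple} and~\ref{lem:market}(c) bound the pointwise loss of $i$ in three-party trades, as a buyer, and as a supplier. In that order,
\[
d_i\ge-(121\cdot40\cdot8+44\cdot10+11\cdot64)q_i\ge-40000q_i .
\]
Since $r_hq_i\le p_i$, we get $\pi_i\ge0$. By Section~\ref{sec:trade} and Lemma~\ref{lem:market}(a), the output is a policy and the mechanism is truthful.

\paragraph{Gains.}
Let $V_i$ be the value of $d_i$ to $i$, so that $G_i(\pi_i)=r_hV_i/40000$. Write $Q_J$ for markups under the reserve of panel $J$. Let $\pr_i^{J,s}$ be the profit of $i$ in the market with supply $7$, or zero if she is not a buyer. Define
\[
\Pi_i=\sum_{J,s}q_Jq_s\pr_i^{J,s},\qquad R_i=\frac{q_i}2\sum_{J\not\ni i}q_J\int Q_J(N\setminus(J+i),2),\qquad A_i=\Gamma_i+R_i .
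\]
The base amounts $q_l$ in Lemma~\ref{lem:market}(a) and (b) cancel. Indeed, for each panel and supply, $i$ receives $q_i$ from $s$ with weight $q_Jq_s$, and gives $q_s$ to $s$ with weight $q_Jq_i$. By \eqref{eq:loss}, the terms $3t\|(w_i-c)_+\|$ cost her at most $24\cdot5\Gamma_i$. The three-party trades give her at least $121\Gamma_i$. Therefore
\begin{equation}
\label{eq:gain}
V_i\ge A_i+\Pi_i\ge0,\qquad A_i=O(q_i).
\end{equation}
The second bound uses $\int Q_J\le4$ and $\|w_i-c_K\|\le4$. This proves proportionality.

\paragraph{A common price.}
From now on Assumption~\ref{as:disp} holds, so the reserve of $J$ is $c_J$. Draw $(J,s)$ with probability $q_Jq_s/Z$, where $Z=\sum_{J,s}q_Jq_s\ge1/6$ by \eqref{eq:weights}. Define
\[
P^J=c_J+B+Q_J(N,7)\ge0,\qquad P=\E P^J .
\]
The market with all of $N$ as buyers is used only in the analysis. We claim that every bundle $y$ satisfies
\begin{equation}
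\label{eq:surplus}
\ip{u_i-P}{y}\le54V_i\big(1+\ip Py/q_i\big).
\end{equation}
Let $a^{J,s}=\pr_i^{J,s}$ if $i\notin J+s$, and let $a^{J,s}=\|(w_i-c_J)_+\|$ otherwise. Then
\[
\frac{\ip{u_i-P^J}{y}}{1+\ip{P^J}{y}/q_i}\le a^{J,s}.
\]
In the first case this follows from Lemmas~\ref{lem:compare}(a) and~\ref{lem:market}(a). In the second it follows from $0\le y\le1$.

In $\sum q_Jq_sa^{J,s}$, the terms with $s=i$ contribute at most $5\Gamma_i$ by \eqref{eq:loss}. Those with $i\in J$ contribute zero if $h=2$ and at most $4\Gamma_i$ if $h=3$. So $\E a^{J,s}\le6(\Pi_i+9\Gamma_i)\le54V_i$. If $\ip{u_i}{y}\le0$, then \eqref{eq:surplus} is trivial. Otherwise $x\mapsto(\ip{u_i}{y}-x)/(1+x/q_i)$ is convex for $x\ge0$, and Jensen's inequality proves \eqref{eq:surplus}.

\paragraph{The total price.}
Put $X=\int P-B$. We show that, for an absolute constant $C$,
\begin{equation}
\label{eq:total}
X\le C\sum_iA_i\quad(h=2),\qquad\qquad q_iX\le CA_i\ \text{ for every }i\quad(h=3).
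\end{equation}
For $h=2$, we have $\int c_J\le\Delta_{J+s}$ because each $w_k$ has mean zero. Lemma~\ref{lem:compare}(a) gives $Q_J(N,7)\le Q_J(N\setminus(J+s),2)$. By \eqref{eq:range}, $ZX\le3\sum_i\Gamma_i+2\sum_iR_i$.

For $h=3$, fix $i$, a panel $J$, and a panel $J'\not\ni i$. We have $\int c_J\le\|w_i-c_J\|$. Apply Lemma~\ref{lem:compare}(b), and then remove the four members of $J'+i$ using Lemma~\ref{lem:compare}(a):
\[
\int P^J-B\le14\|w_i-c_J\|+13\|w_i-c_{J'}\|+\int Q_{J'}(N\setminus(J'+i),2).
\]
Average over $J$, whose probability is at most $24q_J$. Then average over $J'\not\ni i$ with probabilities proportional to $q_{J'}$. These are at most $6q_{J'}$ by \eqref{eq:weights}. After multiplication by $q_i$, the first two terms are $O(\Gamma_i)$ by \eqref{eq:median}, and the last is at most $12R_i$. This proves \eqref{eq:total}.

\paragraph{Efficiency.}
Set $I_i=Bp_i+CA_i$. By \eqref{eq:total}, $\sum_iI_i\ge\int P$ if $h=2$, and $I_i\ge p_i\int P$ for every $i$ if $h=3$. For an admissible $y$ of cost $x=\ip Py$, \eqref{eq:surplus} gives
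\[
G_i(y)\le x-Bp_i+54V_i(1+x/q_i).
\]
The right side is strictly increasing in $x$. At $x=I_i$ it is $O(\beta)V_i$, by \eqref{eq:gain} and $p_i\le q_i$. Hence the policy is $\Omega(r_h/\beta)$-supported, which proves (a). For $h=3$, lowering the budgets to $p_i\int P$ preserves this property and proves (b).

For (c), any policy $\pi'$ has $\sum_iG_i(\pi_i')=X+\sum_i\ip{u_i-P}{\pi_i'}$. Apply \eqref{eq:surplus} to $y=\pi'_i\mathbf 1\{P<u_i\}$. Since $u_i\le3\beta$, this bundle costs at most $3\beta p_i$. So $\ip{u_i-P}{\pi_i'}\le O(\beta)V_i$. Summing and using \eqref{eq:total} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

First consider one sale with reserve $c=c_J$. Here $\sum_lq_l\le3$, $q_l\ge\eta$, $\|c\|\le2$ and $\|(-c)_+\|\le1/2$. The choices in \eqref{eq:demand} exist by weak-$*$ compactness. Let $Q_l$ be the markup that $l$ faces. It does not depend on her report, so by \eqref{eq:package} a true report maximizes her value. That value is $Lq_l+\pr_l$, where $\pr_l\ge0$ is the optimum of \eqref{eq:demand}, or zero if she arrives early. Her amount of numeraire lies in $[0,3Lq_l]$, so her package differs pointwise from $y_l$ by at most $7Lq_l$.

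\begin{lemma}
\label{lem:load}
In every such sale, $\E\sum_ly_l\le8L$ pointwise.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\label{eq:bid}
y_l>0\quad\Longrightarrow\quad \psi_l>0\ \text{ and }\ Q_l\le\eta^{-3}\psi_l .
\end{equation}
Rewrite \eqref{eq:demand} as maximizing $\ip{w_l}{y}-\chi(x)$ over $x\le Lq_l$ and bundles of mass at most $q_l$, subject to $\ip{c+Q_l}{y}\le x$. The last constraint is strictly feasible. So there is a Lagrange multiplier $\kappa\ge0$ with
\[
\pr_l=\max_y\ip{w_l-\kappa(c+Q_l)}{y}+\sup_{x\le Lq_l}\big(\kappa x-\chi(x)\big),
\]
and $y_l$ attains the first maximum. Finiteness of the supremum forces $\kappa\ge\eta$. Taking $y=0$ and $x=\pm\eta$ gives $\eta|\kappa-1|\le\pr_l$. Also $\pr_l\le\|w_l-c\|$, since $\chi(x)\ge x$ and $Q_l\ge0$. Where $y_l>0$ we have $w_l\ge\kappa(c+Q_l)$, and hence
\[
\eta Q_l\le|w_l-c|+|\kappa-1|\,|c|\le\eta^{-2}\psi_l .
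\]
If $\|w_l-c\|=0$, then the optimal bundle of least mass is zero. Otherwise $w_l=c=Q_l=0$ on $\{\psi_l=0,\ y_l>0\}$, and minimality of the mass makes this set null. This proves \eqref{eq:bid}.

Now fix an item. Let $M$ be the largest $\psi_k$ seen so far, initially zero. Call an arrival a \emph{record} if it increases $M$. Rank the buyers by decreasing $\psi_k$. If the $j$th arrives at time $\theta$, she is a record with probability at most $(1-\theta)^{j-1}$. So the expected number of records after time $1/2$ is at most $\int_{1/2}^1d\theta/\theta=\ln2$.

Each record buys at most one unit. In a stretch without records, $M$ is constant and $Q\ge M$. By \eqref{eq:bid}, purchases occur only if $M>0$ and $Q\le\eta^{-3}M$. A purchase multiplies $Q$ by at least $1+y_l\ge2^{y_l}$, so the stretch sells at most $3L+1$ units. The expected total is at most $(1+\ln2)(3L+1)+\ln2\le8L$.
\end{proof}

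Let $\rev=\sum_l\ip{Q_l}{y_l}$, and let $Q^{\rm end}$ be the final markup. The spending limits, Lemma~\ref{lem:load} and the update rule give
\begin{equation}
\label{eq:rev}
\E\,\rev\le3L+8L\|(-c)_+\|\le7L,\qquad \int Q^{\rm end}\le\rev+3\sum_lq_l\|w_l-c\| .
\end{equation}
By \eqref{eq:package} and $\chi(x)\ge x$, the expected value of all packages to the supplier $s$ is at most
\[
L\sum_{l\in S}q_l+8L\|(w_s-c)_+\|-\E\,\rev .
\]

\paragraph{Feasibility and gains.}
Lemmas~\ref{lem:triple} and~\ref{lem:load} and the bound on packages give $d_i\ge-C_0Lq_i$ for an absolute constant $C_0$. Thus $M^*$ outputs a policy and is truthful. Let $V_i$ be the value of $d_i$ to $i$, and now define
\[
\Pi_i=\sum_{J,s}q_Jq_s\,\E\,\pr_i^{J,s},\qquad R_i=q_i\sum_{J\not\ni i}q_J\,\E\,\rev^{J,i},\qquad A_i=\Gamma_i+R_i ,
\]
with zero profit for non-buyers. The base amounts $Lq_l$ cancel as before. By \eqref{eq:loss}, the supplier's losses are at most $8L\Gamma_i$, while the three-party trades give at least $9L\Gamma_i$. With \eqref{eq:rev}, we obtain
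\[
V_i\ge A_i+\Pi_i\ge0,\qquad A_i=O(Lq_i).
\]

\paragraph{A common price.}
Draw $(J,s)$ with probability $q_Jq_s/Z$, where $Z\ge1/6$, and independently draw arrival times for all recipients. Define
\[
F=\max_{k\in J+s}w_k+Q^{\rm end},\qquad \bar w=\sum_kp_kw_k,\qquad P=\bar w+4\,\E(F-\bar w)_+ .
\]
Let $D=\sum_{k,l}q_kq_l\|w_k-w_l\|$. The weight outside any pair is at least one, so \eqref{eq:range} gives $D\le6\sum_i\Gamma_i$. Since $\int\bar w=0$, \eqref{eq:rev} gives
\[
\int P\le4\,\E\Big[\sum_{k\in J+s}\|w_k-\bar w\|+3\sum_{k\in J}\sum_lq_l\|w_l-w_k\|+\rev\Big].
\]
Each $k$ belongs to $J+s$ with probability $O(q_k)$, and $p_l\le q_l$. So the first two terms contribute $O(D)$. Also $\E\,\rev\le6\sum_iR_i$. Hence there are absolute constants $C$ and $C'\ge1$ such that the budgets $I_i=CA_i$ satisfy
\[
\sum_iI_i\ge\int P,\qquad I_i\le C'Lq_i .
\]

\paragraph{Efficiency.}
Fix $i$ and a bundle $y$ with $\int y\le q_i$ and $\ip Py\le Lq_i$. By Markov's inequality, $\ip Fy\le\ip Py$ with probability at least $3/4$. With probability at least $1/4$, this holds and $i$ arrives after time $1/2$. On that event,
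\[
\ip{w_i}{y}-\chi(\ip Py)\le\pr_i^{J,s}.
\]
Indeed, if $i$ is a buyer, then $c_J+Q_i\le F$, so $y$ is feasible in \eqref{eq:demand} at cost at most $\ip Py$. If $i\in J+s$, then $w_i\le F$ and the left side is nonpositive. Profits are always nonnegative, so taking expectations gives
\[
\ip{w_i}{y}\le\chi(\ip Py)+24\Pi_i .
\]
Now let $y$ be admissible for $i$, with cost $x=\ip Py\le I_i$. Applying the last inequality to $y/C'$ yields
\[
G_i(y)=\ip{w_i}{y}\le C'\chi(x/C')+24C'\Pi_i .
\]
The right side is strictly increasing in $x$. At $x=I_i$ it equals $CA_i+24C'\Pi_i=O(V_i)$. Since $G_i(\pi_i)=rV_i/(C_0L)$, the policy is $\Omega(r/L)$-supported, and hence $\Omega(r/L)$-efficient. \qed

\end{document}
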